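# Symmetry and Impostors: Characterizing Connected Pattern Formation for Synchronous Oblivious Robots with Viewing Range Above 1

Claude

*Autonomous unpublished manuscript*

## Abstract

In general pattern formation, oblivious, disoriented robots must arrange themselves in a given pattern and stop. With unlimited visibility, rotational symmetry is the only obstruction. The same was expected for limited visibility, once swarms could be contracted without creating symmetries.

We show that this expectation fails and determine the correct condition. We assume fully synchronous robots with rigid moves, exact measurements, common chirality and viewing range $V>1$. The pattern and the initial configuration have connected unit disc graphs. Call a configuration an *impostor* if it differs from the pattern although every robot's view occurs in the pattern. A single protocol forms the pattern from every configuration that meets the symmetricity condition and is not an impostor. From any other configuration, no protocol does.

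For general $V>1$, our protocol is a function obtained with the axiom of choice. For $V\ge 70$, we give an explicit algebraic protocol whose running time is polynomial in the number of robots and the inverse of the pattern's smallest distance. For $V=1$, the characterization is false.

## 1 Introduction

A robot in a large swarm sees only a small part of it. If the robot also has no memory, it cannot tell whether its task has just begun or is nearly done. We ask which shapes such robots can build.

**The Model.** We use the OBLOT model with $n$ deterministic, anonymous, oblivious point robots that start at distinct positions in the plane. In each round, all robots observe the robots within distance at most $V$, compute a target and reach it. They share the unit of length and the chirality. An adversary rotates their coordinate systems anew in each round.

A *protocol* is a function from snapshots to targets. It may depend on the pattern $P$, a set of $n$ points. It *forms $P$ from $I$* if every execution starting in $I$ reaches a rotated and translated copy of $P$, after which no robot moves. A point set is *connected* if its unit disc graph is.

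**The Role of Symmetry.** With unlimited visibility, $P$ can be formed from $I$ exactly if the symmetricity $\operatorname{sym}(I)$ divides $\operatorname{sym}(P)$ [5, 12, 13]. Hahn, Harbig and Kling [9] proved the same for limited visibility if $I$ is a *near-gathering*, in which all robots see each other.

Gerlach, von der Gracht, Hahn, Harbig and Kling [7] therefore studied how to reach a near-gathering without gaining symmetry. They proposed invertible dynamics as the tool, and succeeded for swarms with a convex boundary and no holes. Both papers anticipate that a general solution would make symmetricity the exact criterion.

**A Second Obstruction.** Oblivious robots cannot simply run one phase after the other. A robot must stand still in the finished pattern, so it must also stand still when it has the same view earlier on. We call $I$ an *impostor* of $P$ if $I$ is not a copy of $P$, but every robot's view in $I$ is, up to rotation, a view in $P$.

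An impostor is a deadlock. Even in other configurations, almost all robots may be forced to wait. The remaining robots have to wake them without creating a symmetry or an impostor. Moreover, parts of the initial swarm may imitate any intermediate stage of the protocol.

**Our Contribution.** These difficulties cause no further obstruction. Call a connected configuration $I$ of $n$ robots *admissible* if $\operatorname{sym}(I)\mid\operatorname{sym}(P)$ and $I$ is not an impostor of $P$.

**Theorem 1.1.** *Let $V>1$, and let $P$ be a connected pattern of $n$ points with smallest distance $\mu$.*

- *(a) No protocol forms $P$ from a connected configuration that is not admissible.*
- *(b) There is one protocol that forms $P$ from every admissible configuration. Its targets lie within the viewing range, and no two robots ever have the same target.*
- *(c) If $V\ge70$, the protocol in (b) can be chosen to finish in $n^{O(1)}/\mu$ rounds and to use only arithmetic, square roots, comparisons and finitely many real constants depending on $P$.*

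Our proof of (b) is nonconstructive. The proof of (c) is independent of it.

**Corollary 1.2.**

- *(a) For every $V\ge1$, there are connected $I$ and $P$ with $4\lfloor V\rfloor+3$ points and symmetricity $1$ such that no protocol forms $P$ from $I$.*
- *(b) Let $V\ge2$. Suppose $P$ is connected and any two of its pairs at equal distance are related by a rotational symmetry of $P$. Then $P$ can be formed from a connected $I$ if and only if $\operatorname{sym}(I)\mid\operatorname{sym}(P)$.*

The assumption $V>1$ is needed.

**Proposition 1.3.** *For $V=1$, there are a connected $P$ and an admissible $I$ such that no protocol forms $P$ from $I$.*

Both protocols contract the swarm and then expand it along a fixed sequence of configurations that the robots can check locally. They cannot be invertible, since $P$ has itself and another configuration as predecessors. We arrange that information about symmetry is lost only when the entire swarm cooperates.

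**Outline.** Section 2 discusses related work, and Section 3 collects common tools. Sections 4 and 5 prove parts (b) and (c) of Theorem 1.1. Section 6 discusses what remains open. Appendix A proves part (a), Corollary 1.2 and Proposition 1.3.

## 2 Further Related Work

Yamauchi and Yamashita [14] showed that oblivious robots with limited visibility are weaker than those with unlimited visibility when moves are non-rigid. They formed scaled-down patterns using memory. Castenow et al. [1] achieve near-gathering when the viewing range exceeds the connectivity range, but may increase symmetry. The approach of [7] is developed further in [6]. See also Harbig's dissertation [10] on forming large patterns.

Coppola et al. [2] already observed that the local views of a pattern may fit together into an unwanted deadlock. They give sufficient conditions for formation on a grid with a common compass. Thus the necessity in Theorem 1.1 rests on known ideas, and our contribution is the sufficiency.

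We borrow several other ideas. Tight groups of robots store data in [4, 9]. Moving corner robots along angle bisectors goes back to [8]. Our locally checkable expansion is in the spirit of proof labeling schemes [11]. Lemma 5.2 adapts the local criterion of Delone et al. [3].

## 3 Preliminaries & Notation

We identify the plane with $\mathbb C$ and write $z_i$ for the position of robot $i$ in a configuration $z$. A *motion* is an orientation-preserving isometry, and *congruent* refers to motions. The case $n\le2$ is trivial, so let $n\ge3$.

Let $\operatorname{rot}(z)$ be the order of the rotation group of $z$. The symmetricity is $1$ if a robot occupies the center of that group, and $\operatorname{rot}(z)$ otherwise. Equivalently, $\operatorname{sym}(z)=\gcd(\operatorname{rot}(z),n)$. We put the centroid of $P$ at $0$ and write $C_m$ for the group of $m$ rotations about $0$.

The *$r$-view* of a robot consists of the robots within distance $r$, with its own position distinguished. Its *view* is its $V$-view. It is *content* if its view is congruent to a view in $P$.

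To normalize a view, translate the robot to $0$, rotate another visible robot onto the positive real axis, and sort the coordinates. The lexicographically least result is the *normal form* $W$. A *heading* is a unit $u\in\mathbb C$ such that the view is $z_i+uW$. It points to a visible robot.

### 3.1 Comparing Predecessors

Our rules commute with motions, except that robots sometimes break ties by their own coordinates. We allow any such choice, so a configuration may have several successors.

Let $w$ be a collision-free successor of $z$. Let $\rho$ generate its rotation group, with $\rho w_i=w_{\pi(i)}$. Define the *twin* $z'$ by $z'_{\pi(i)}=\rho z_i$. Then $w$ is also a successor of $z'$, robot by robot. If $z'=z$ as sets, then $\operatorname{rot}(w)\mid\operatorname{rot}(z)$. This is the invertibility argument of [7].

**Lemma 3.1.** *There is $\delta>0$ with the following property. Take two ordered triples, each congruent to a triple of points of $P$ (repetitions allowed). If corresponding points are within $2\delta$, the triples are congruent.*

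*Proof.* The invariants $|b-a|^2$, $|c-a|^2$ and $(c-a)\overline{(b-a)}$ determine $(a,b,c)$ up to congruence. They are Lipschitz on triples of bounded diameter and take finitely many values on $P$. ∎

**Lemma 3.2.** *Let a rotation group $\Gamma$ preserve a finite set $S$, and let any two pairs of $S$ at equal distance be related by $\Gamma$. Then every motion $h$ that maps three points of $S$ into $S$ lies in $\Gamma$.*

*Proof.* Each pair of the three points gives $h=g$ or $h=gf$, where $g\in\Gamma$ and $f$ is the half-turn about the pair's midpoint. If $h\notin\Gamma$, two pairs give $g_1f_1=g_2f_2$. Then $g_2^{-1}g_1$ is a nontrivial translation, which is impossible. ∎

### 3.2 Scripts and the Start Rule

For $m\mid\operatorname{sym}(P)$, a *script* is a sequence $Q^m_0,\dots,Q^m_T,Q^m_{T+1}=P$ of $n$-point sets on which $C_m$ acts freely. Consecutive sets are related by equivariant bijections. A *script configuration* is a congruent copy of some $Q^m_k$ with $k\le T$.

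The *start rule* is used when all robots see the whole swarm $z$ and $\operatorname{sym}(z)\mid\operatorname{sym}(P)$. Let $o$ be the centroid of $z$.

- Suppose $\operatorname{rot}(z)>1$ and a robot is at $o$. Move it a quarter of the way to a nearest robot, and scale all positions about $o$ by $1/n$. This robot is now the unique one closest to the new centroid, but is not on it. So the result has $\operatorname{rot}=1$.
- Otherwise, let $m=\operatorname{rot}(z)=\operatorname{sym}(z)$. Normalize $z$ about $o$ as we normalized views. The minimizing coordinate systems differ by $C_m$, which acts freely on $z$. Move by the lexicographically first equivariant bijection onto $Q^m_0$. All these coordinate systems give the same targets.

## 4 Protocol 1: Forming Patterns via Tagged Moves

Let $s=\min(V-1,1)/3$. Fix a positive rational $\eta\le\min(\delta,s/(100n^3))$ and put $\varepsilon=\eta/2$. Outside the start rule, all moves will have length at most $\eta$. A robot that does not recognize its view will perturb its move by a number that is transcendental over everything it sees.

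### 4.1 Definition of the Protocol

**Scripts.** Let $T=\lceil2n/\eta\rceil$. For each $m\mid\operatorname{sym}(P)$, $k\le T$ and $a\in P$, choose $q_a^k$ within $\eta/4$ of $(k/T)a$, equivariantly under $C_m$. Put $q_a^{T+1}=a$ and $Q_k^m=\{q_a^k:a\in P\}$. For $k\le T$ and $a\ne b$, consider

$$\text{(i) }|q_a^k-q_b^k|,\qquad\text{(ii) }|q_a^{k+1}-q_a^k|,\qquad\text{(iii) }|q_a^k+q_b^k-2q_a^{k+1}|.$$

Omit (iii) if an element of $C_m$ swaps $a$ and $b$. Identify expressions related by $C_m$ or, in (i), by swapping $a$ and $b$.

There is one free variable for each $m$, $k$ and orbit. Each expression is the modulus of a nonconstant affine function of these variables. Comparing coefficients shows that no two of the functions differ by a factor of modulus one. So we can choose the points such that all values are positive, pairwise different, and different from the distances in $P$.

A robot is *scripted* if the swarm agrees with some $gQ_k^m$, $k\le T$, throughout its viewing disc. The motion $g$ is its *frame*. By (i), $m$ and $k$ are unique.

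The frame is unique up to $C_m$. If the robot sees at least two others, this is Lemma 3.2. If it sees just one, an ambiguity would give two points of $Q_k^m$ that see only each other. But the visibility graph of $Q_k^m$ is connected and $n\ge3$.

A robot that is neither content nor scripted is *tagged*.

**Tags.** Let $B_0$ be a transcendence basis of the field generated by the real coordinates of all scripts. Extend it to a transcendence basis of $\mathbb R$ over $\mathbb Q$. Split the new elements into sets $B_1,B_2,\dots$, each of cardinality continuum.

Let $K_k$ be the algebraic closure of $\mathbb Q(B_0\cup\dots\cup B_k)$ in $\mathbb C$. These fields are closed under conjugation, and their union is $\mathbb C$. The *rank* of a normal form $W$ is the least $k$ with $W\subset K_k$. Assign to each $W$ of rank $k$ a *tag* $\tau_W\in B_{k+1}$, injectively.

Suppose $W$ lies in a cone with apex $0$ and angle at most $\pi-2\pi/n$. Then let $D_W$ be the vector of length $\varepsilon$ along the bisector of the smallest such cone. Otherwise let $D_W=0$. In both cases, $D_W\in K_k$.

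Choose a rational $r_W\ne0$ such that $|r_W\tau_W|\le\varepsilon^2$ and

$$|r_W\tau_W|<\tfrac12(1+s-|q|)\quad\text{for all }q\in W\text{ with }|q|<1+s.\tag{1}$$

> **Algorithm 1.** If the swarm has diameter at most $1+2s$ and is neither a script configuration nor a copy of $P$, apply the start rule. Otherwise:
> - A content robot stays.
> - A scripted robot moves from $gq_a^k$ to $gq_a^{k+1}$.
> - A tagged robot picks a heading $u$ and moves by $u(D_W+r_W\tau_W)$.

Since $n$ is known, each robot can test the first condition.

**Lemma 4.1.** *Consider the last three rules. Take two robots, possibly in different configurations, at points $x\ne x'$ such that each point occurs in the other's view.*

- *(a) If one is tagged, then either both have the same normal form and heading, or the distance between their targets is not in $K_0$.*
- *(b) Otherwise, both are content, or both are scripted with the same frame, or both are scripted with frames that differ by the half-turn about $(x+x')/2$. In the last case, called* flipped, *the distance between their targets is a value (iii).*

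*In all cases the targets differ. Moreover, a nonzero move vector determines the robot's view relative to its position.*

*Proof.* (a) Rotate so that $x'-x>0$. Let $k$ be the larger rank, attained by a tagged robot with normal form $W$. Then $x'-x$ and both headings lie in $K_k$.

The difference of the targets is $\alpha+\beta\tau_W$, where $\tau_W$ is transcendental over $K_k(\alpha,\bar\alpha,\beta,\bar\beta)$. We have $\beta=0$ only if both normal forms and headings agree, and then the distance is unchanged. Otherwise $|\alpha+\beta\tau_W|^2$ is a nonconstant polynomial in $\tau_W$, so it is not in $K_0$.

(b) The distance $|x-x'|$ tells whether the robots are content. If they are not, it determines $m$, $k$ and the unordered pair $\{a,b\}$ up to $C_m$. The two orderings give the two cases.

For the last claim, the squared length of a tagged move is a nonconstant polynomial in its tag. So different normal forms give different lengths, none in $K_0$. Scripted moves are identified by (ii). The direction of the move then fixes the rotation of the view. ∎

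### 4.2 Preserving Symmetry

Call $z$ *spread* if it has diameter above $1+2s$, has a spanning tree with edges shorter than $1+s$, is not a script configuration, and has a robot that is not content. Walking along the tree shows:

$$\text{every robot has another robot at a distance in }[s,1+2s].\tag{2}$$

**Lemma 4.2.** *Let $z$ be spread, with successor $w$ and twin $z'$. Then some robot $i$ makes a nonzero move and has $z_i=z_i'$.*

*Proof.* Note that $|z_i-z_i'|\le2\eta$ for all $i$.

**No robot is tagged.** By Lemma 4.1(b), all robots are scripted. Some tree edge $ij$ is flipped, since $z$ is not a script configuration. In $z'$, these robots also see each other and have the same targets. By (iii), they are flipped there with the same $m,k,a,b$. The two frames of robot $i$ therefore map the same two points to $w_i$ and $w_j$. So the frames coincide, and $z_i=z_i'$.

**Some robot is tagged.** Let $W$ be a tagged normal form of maximal rank $k$ in $z$. Place a tree edge on the real axis with one end at $0$. By induction along the tree, all positions and headings of $z$ lie in $K_k$. So do all differences and headings of $z'$, because $\rho$ rotates by a root of unity.

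Let $u_i$ be the heading used by robot $i$ in $z$ if its normal form is $W$, and $0$ otherwise. Define $u_i'$ likewise for $z'$. Compare the coefficients of $\tau_W$ in the two expressions for $w_j-w_i$. This gives $u_j-u_i=u_j'-u_i'$, so

$$u_i-u_i'=\kappa\quad\text{for all }i\text{ and some constant }\kappa.$$

If $\kappa=0$, any robot with $u_i\ne0$ makes the same move in both configurations, and we are done.

Suppose $\kappa\ne0$. Every nonzero $u_i$ has $\langle u_i,\kappa\rangle>0$ and points to another robot. So a robot of $z$ that is extreme in direction $\kappa$ has $u_i=0$, which gives $|\kappa|=1$. Furthermore, every robot $i$ has a nonzero $v\in\{u_i,u_i'\}$, and

$$\text{for each }q\in W\text{ there is a robot }j\text{ with }|w_j-w_i-vq|\le2\eta.\tag{3}$$

Assume first that some robot has both $u_i$ and $u_i'$ nonzero. They differ by a rotation through $60^\circ$. Comparing its two views shows that this rotation takes each $q\in W$ with $|q|\le V-4\eta$ to within $4\eta$ of a point of $W$. By (2), $W$ thus contains points within $20\eta$ of the vertices of a regular hexagon about $0$ of radius at least $s$. This contradicts (3) at a vertex of the convex hull of $w$.

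Hence $v=\pm\kappa$ for every robot. Some subinterval of $[1+s,1+2s]$ of length $s/n^2$ contains no distance of $z$. Join the pairs whose distance lies below it. The resulting graph is connected but not complete, so it has an induced path $h,i,j$.

Let $f$ be the unit vector from $z_h$ to $z_j$. Then $\langle z_j-z_i,f\rangle\ge s/n^2$ and $\langle z_h-z_i,f\rangle\le-s/n^2$. The same holds in $z'$ up to an error of $4\eta$. One of the two views of $i$ is a translate of $\pm\kappa W$. So both $\kappa W$ and $-\kappa W$ contain a point whose $f$-component exceeds $2\eta$. This contradicts (3) at a robot of $w$ that is extreme in direction $f$. ∎

**Lemma 4.3.** *If $z$ is spread with successor $w$, then $\operatorname{rot}(w)\mid\operatorname{rot}(z)$.*

*Proof.* Root the tree at the robot from Lemma 4.2. We show $z=z'$ by induction. Let $z_i=z_i'$, and let $j$ be a child of $i$. Robot $i$ makes the same move in both configurations.

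If this move is nonzero, its two views coincide. So $z_j$ and $z_j'$ are occupied in both configurations. If they differed, Lemma 4.1 would give robot $j$ different targets in $z$ and $z'$.

If the move is zero, $i$ is content in both configurations and has a parent $h$ with $z_h=z'_h$. By Lemma 3.1, $(z_h,z_i,z_j)$ and $(z_h,z_i,z_j')$ are congruent. Hence $z_j=z_j'$. ∎

### 4.3 Reaching the Pattern

*Proof of Theorem 1.1(b).* A script configuration follows its script to $P$, where all robots stay. Lemma 4.1 excludes collisions. By Lemma 4.3 and the start rule, it suffices to show that a spread, connected $I$ remains spread until its diameter is at most $1+2s$, and that this happens. Fix a spanning tree of $I$ with edges of length at most $1$.

**Short distances stay short.** Take two tagged robots at distance $d\le V$, of which $c\in\{0,1,2\}$ have $D_W\ne0$. Since $\sin(\pi/n)\ge2/n$, their squared distance after the moves without tags is at most

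$$d^2-4c\varepsilon d/n+c^2\varepsilon^2.\tag{4}$$

This is at most $d^2$ if $d\ge n\varepsilon$. Together with (1), two tagged robots at distance below $1+s$ stay at distance below $1+s$.

**All robots become tagged.** Call a robot *marked* if another robot is at a distance $d<1+s$ with $d\notin K_0$. Both robots are then tagged. By Lemma 4.1(a), both stay marked.

During the first $n$ rounds, tree edges have length at most $1+2n\eta<1+s$. Some robot is tagged at time $0$ or, because of a flipped tree edge, at time $1$. One round later, both ends of some tree edge are marked. Otherwise Lemma 4.1(a) would give all robots the same heading, which is impossible for a robot extreme in that direction.

A tree neighbor of a marked robot either has the same normal form, and so is marked, or becomes marked in the next round. Hence all robots are marked from time $n$ on, and the tree edges stay shorter than $1+s$.

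**The swarm contracts.** Consider $\sum_{i<j}\min(|z_i-z_j|,1+2s)^2$ from time $n$ on. By (4), each term grows by at most $12\varepsilon^2$ per round, tags included. Some vertex of the convex hull has angle at most $\pi-2\pi/n$, so its $D_W$ is nonzero. By (2) and (4), the sum drops by at least

$$4\varepsilon s/n-6n^2\varepsilon^2\ge3\varepsilon s/n$$

in every round in which the swarm is spread. This cannot continue forever. ∎

## 5 Protocol 2: Forming Patterns via Packed Clusters

Now let $V\ge70$. We assume that $P$ is not a regular $n$-gon, so no admissible configuration is one. Appendix B treats the remaining case.

**Overview.** Robots near an irregularity shrink into tiny clusters whose size records how to undo the step. These clusters wake their surroundings, and everything drifts together into one cluster. A robot that sees only a distant irregularity first creates a nearby one by a small *signal* move.

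### 5.1 Clusters and Scripts

If $P$ has diameter at most $2$, we use no script. The start rule then moves directly to $P$, and we put $\gamma=1$.

Otherwise, fix a divisor $m<n$ of $\operatorname{sym}(P)$. The quotient of the unit disc graph of $P$ by $C_m$ is connected and has at least two vertices. A minimal edge cover splits it into stars. Lifting these partitions $P$ equivariantly into at least two *parts* $B$. Each part has at least two points, all within distance $1$ of some $h_B\in B$, and $C_m$ permutes the parts freely.

Let $T=200n^2$ and $\xi=1/(200n)$. For $0\le k\le T$, choose $q_{B,k}$ within $\xi$ of $(k/T)h_B$, equivariantly. Let $X$ consist of these points and those of $P$. We require:

- **(S1)** Each $q_{B,k}$ is at distance at least $\gamma$ from all other points of $X$.
- **(S2)** No $q_{B,k}$ is the midpoint of two other points of $X$.

A uniformly random choice satisfies (S2) almost surely. Each of the $O(n^6)$ pairs violates (S1) with probability at most $(n\gamma/\xi)^2$. So we can take $\gamma=\Theta(n^{-5})$.

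Put $\sigma=\min(\mu,\gamma)/(100n^2)$, and decrease $\delta$ so that $\delta\le\sigma$. Join robots at distance at most $\sigma$, and call the components *sites*. A site is a *single* if it has one robot and a *cluster* otherwise. The *center* of a set is its centroid. Its *radius* is the largest distance of a member from the center.

The set $Q_k^m$ has, for each part $B$, a cluster of $|B|$ equally spaced collinear points with center $q_{B,k}$, oriented equivariantly. Its radius is a number below $\sigma/10$ that identifies $m$, $k$ and the orbit of $B$. The script takes this cluster to the next cluster for $B$, and finally to $B$ itself. Clusters with centers within $3.5$ are *neighbors*. The neighbor graph of $Q_k^m$ is connected.

A cluster of $z$ is *$r$-matched with frame $g$* if $z$ agrees with some $gQ_k^m$, $k\le T$, within distance $r$ of its center. The cluster alone determines $g$ up to $C_m$ and a half-turn about its center. For $r\ge4$, a neighbor and (S2) exclude the half-turn. In this section, *scripted* means $25$-matched.

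### 5.2 Stars and Drift

A robot is *calm* if its $13$-view is congruent to a $13$-view in $P$. Calm robots are singles and have the *color* blank. The color of any other single is the normal form of its $13$-view. Fix a total order on colors.

Let $H$ be the graph joining singles of different colors at distance at most $4$. A non-isolated vertex $j$ is a *corner* if its $H$-neighbors lie in an open half-plane with $j$ on its boundary. Then $p(j)$ denotes its clockwise-most $H$-neighbor, the nearest one in case of a tie.

The *key* of a vertex is its color if it is a corner, and $\infty$ otherwise. A corner $j$ *climbs* if $p(j)$ has a larger key. It *joins* $p(j)$ if it climbs and $p(j)$ does not. A robot that is joined forms a *star* with the robots that join it. Stars are disjoint.

**Lemma 5.1.** *Every component of $H$ with an edge contains a star.*

*Proof.* A vertex of the component's convex hull is a corner. Follow $p$ from it. If no robot on this walk climbed, the colors would decrease forever. From a climbing robot on, the keys increase until the walk reaches a robot that does not climb. ∎

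**Lemma 5.2.** *If a configuration is connected at distance $4$ and all its $13$-views are congruent, it is a regular $n$-gon.*

Next, consider sites whose centers $x_i$ are more than $4\sigma$ apart. Call a cluster *packed* if its radius lies in $(\sigma/10,\sigma/2)$. Put

$$d_{ij}=|x_j-x_i|,\qquad e_{ij}=(x_j-x_i)/d_{ij},\qquad\theta=n^{-2},\qquad\varepsilon=\sigma/(100n^4).$$

Let $[x]=\min(1,\max(0,x))$ and $b_r(d)=[r+1-d]$. Let $\alpha_i$ be the maximum of $b_{14}(d_{ij})$ over all packed sites $j$, possibly $j=i$, or $0$ if there are none. Define

$$\lambda_{ijk}=b_{21}(d_{ij})\,b_{21}(d_{ik})\Big[\min_{l\ne i}\big(\langle e_{ij}+e_{ik},e_{il}\rangle-\theta+4-4b_{20}(d_{il})\big)\Big],$$

$$v_i=\alpha_i\sum_{j,k\ne i}\lambda_{ijk}(e_{ij}+e_{ik}).$$

The *drift* translates site $i$ by $\varepsilon v_i$. This vector depends only on the sites within distance $22$.

**Lemma 5.3.** *The drift keeps the partition into sites, is injective, and increases no distance $d_{il}\le20$. Suppose all $\alpha_i=1$ and there are at least two sites, connected at distance $20$. Then $\sum_{i<l}\min(d_{il},20)$ drops by at least $\varepsilon\theta^2/2$.*

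Lemmas 5.2 and 5.3 are proved in Appendix B.

### 5.3 The Combined Algorithm

> **Algorithm 2.** If the swarm is one cluster, apply the start rule. Otherwise, compute an intermediate configuration $y$ by steps 1–4, and move to the result of applying the drift to $y$.
> 1. Each scripted cluster takes the next step of its script.
> 2. Partition the other robots into *groups*: the clusters, the stars and the remaining singles. Join groups whose centers are within $4\sigma$ and unite each component. Repeat until nothing changes.
> 3. Call a group *proper* if it has at least two robots. Scale each proper group of radius $R$ about its center to radius $\sigma(10+10\beta+R)/100$. Here $\beta=1$ if the group is a $20$-matched cluster, and $\beta=0$ otherwise.
> 4. A robot *signals* if it is not content although all robots within distance $50$ are calm. It moves by $\delta$ towards a nearest robot.

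**Lemma 5.4.**

- *(a) Every robot starts within distance $9$ of the center of its site in $y$. Every proper group contains a non-calm robot.*
- *(b) Let a cluster with center $q$ be $20$-matched with frame $g$. Every robot within $15$ of $q$ lies in a cluster that is scripted with frame $g$ or is a group by itself. So its site in $y$ has its center in $gX$.*
- *(c) The sites of $y$ are the groups and the sites produced in step 1. Their centers are more than $4\sigma$ apart. The packed clusters are exactly the proper groups.*
- *(d) Viewing range $70$ suffices to execute the algorithm.*

*Proof.* (a) Uniting $k$ groups shifts each center by at most $4\sigma(k-1)$ and adds at least $k-1$ robots to each group. So a robot's total shift from unions is at most $4n\sigma$. It follows that unions stay within components of the graph joining initial centers at distance at most $8n\sigma$.

A star's center is within $4$ of the joined robot and within $8$ of all members. This gives the distance bound. A proper group contains an edge of $H$ or two robots within $4\sigma<\mu$, and hence a non-calm robot.

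(b) The robot's cluster is $4$-matched with frame $g$, so it can use no other frame. No single lies within $19.5$ of $q$, so no star has its center within $15.5$. By (S1) and $\gamma>8n\sigma$, the cluster takes part in no union.

(c) Step 2 separates the groups. By (a) and (b), all sites near a site produced in step 1 lie at distinct points of $gX$. Near a signaling robot there are only calm singles, which are at least $\mu$ apart. The radii in step 3 lie in $(\sigma/10,\sigma/2)$ because $R\le9$.

(d) The color of a single, its key, whether it climbs and whether it joins are determined within distances $13$, $17$, $21$ and $25$. So, ignoring signals, a site of $y$ is determined by the robots within $35$ of its center. The drift therefore needs range $9+22+35=66$.

By (a), signaling robots are more than $41$ from every packed center. As $41>15+22+\delta$, they do not affect the drift. Step 4 needs range $63$, apart from the test whether the robot itself is content. ∎

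Call a configuration *linked* if it has a spanning tree on the robots with the following property. For every edge, the centers of the sites of its ends are at most $3.5+8c$ apart, where $c\in\{0,1,2\}$ counts the ends that lie in clusters.

Applying Lemma 3.1 to consecutive edges gives the following fact.

**(R)** Let a tree with edges of length at most $3.5$ in $z$ consist of robots that are calm in both $z$ and $z'$. If their positions differ by at most $2\delta$, a single motion maps their positions in $z$ to those in $z'$.

**Lemma 5.5.** *Let $z$ and $z'$ be linked. Suppose neither is one cluster, a script configuration, or entirely calm. If they have a common successor, then $z=z'$.*

*Proof.* By Lemma 5.3, both give the same $y$.

**Proper groups.** The radius of a packed cluster determines $\beta$ and $R$. So $z$ and $z'$ have the same proper groups, at the same positions and with the same $\beta$.

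**Scripted clusters.** First, a cluster that is $20$-matched in both configurations has the same frame in both. Let $q$ be its center and $g,g'$ its frames. A neighbor in $z$ yields a site of $y$ with center $x\in gX$ and $0<|x-q|\le5$. In $z'$, the robots of that site start within $14$ of $q$, so $x\in g'X$ by Lemma 5.4(b). By (S2), the frames do not differ by a half-turn.

Now let $C$ be scripted in $z$, matching $gQ$. Not all clusters of $gQ$ are scripted clusters of $z$, since $z\ne gQ$. Follow a path of neighbors in $gQ$ from $C$ to the first cluster $C^*$ that is not. By Lemma 5.4(b), all earlier clusters use frame $g$. So $C^*$ is a $20$-matched cluster of $z$ and a group by itself. Its value $\beta=1$ shows that it is also $20$-matched in $z'$, necessarily with frame $g$.

Therefore its predecessor on the path is a cluster of $z'$. That cluster lies in no proper group, so it is scripted in $z'$, again with frame $g$. Continuing backwards, we reach $C$. Thus $z$ and $z'$ have the same scripted clusters, and these make the same moves.

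**Calm robots.** All remaining robots are singles that stay or signal. Identify the robots of $z$ and $z'$ through $y$. Then $|z_i-z_i'|\le2\delta$, and $z_i=z_i'$ unless $i$ signals in one of the configurations.

Let $Y$ be the set of robots that are calm in $z$ but not in $z'$. For $i\in Y$, some robot $j$ within $14$ of $i$ has $z_j\ne z_j'$. It cannot signal in $z'$, so it signals in $z$. Hence all robots within $35$ of $i$ are calm in $z$. In particular, $i$ lies in no proper group, and no cluster lies within $35$ of it.

Consider the graph $H$ of $z'$. Every edge has a non-calm end. So in a component that meets $Y$, all non-calm vertices belong to $Y$. If such a component had an edge, Lemma 5.1 would put a robot of $Y$ into a proper group. Hence $Y$ consists of isolated vertices of $H$.

It follows that all tree neighbors in $z'$ of a robot of $Y$ are singles of the same color, and so belong to $Y$. As $z$ is not entirely calm, $Y$ is empty. By symmetry, the same robots are calm in $z$ and $z'$.

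**Signals.** Let $i$ signal in $z$. In the tree of $z$, take the maximal subtree of calm robots that contains $i$. Tree edges at calm robots lead to singles, so they have length at most $3.5$.

Some robot $j\ne i$ of this subtree has a non-calm tree neighbor. Neither $j$ nor a neighbor of $j$ in the subtree signals in either configuration. The motion given by (R) thus fixes two points, so $z_i=z_i'$. The same argument applies to signals in $z'$. ∎

**Lemma 5.6.** *Let $z$ be linked and neither one cluster nor a script configuration. Every successor $w$ satisfies $\operatorname{rot}(w)\mid\operatorname{rot}(z)$.*

*Proof.* If $z$ is not entirely calm, apply Lemma 5.5 to $z$ and its twin $z'$. Otherwise the only moves are signals, and (R) gives a motion $g$ with $z_i'=gz_i$ for all $i$. Then $g^{-1}\rho$ is a symmetry of $z$ that induces $\pi$. So it has the same order as $\rho$. ∎

**Lemma 5.7.** *Let $I$ be admissible and neither a script configuration nor a copy of $P$. The swarm becomes one cluster within $O(n^{11}/\sigma)$ rounds. Until then, it is linked and is not a script configuration.*

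*Proof.* Fix a spanning tree of the unit disc graph of $I$. We prove three claims for as long as this tree shows the swarm to be linked, and then close the induction. Note that robots sharing a packed cluster of $y$ stay together in packed clusters.

**Scripted moves end within $n$ rounds.** Some robot is not scripted in round $0$. Otherwise one frame would extend along neighbors to the whole swarm. A robot that is not scripted becomes a single or part of a packed cluster. In the next round, neither it nor its tree neighbors can be $25$-matched. So the set of such robots grows along the tree.

**A packed cluster exists from time $2$ on.** In a round that produces none, all clusters are scripted and $H$ has no edge. As the swarm is not a script configuration, there is then no cluster, and all colors agree. By Lemmas 5.2 and 5.6, the common color is blank.

Suppose this happens in rounds $0$ and $1$. Since $I$ is neither $P$ nor an impostor, some robot signals in round $0$. By (R), this round acts as a motion. The images of a diametral pair of $I$ lie in the convex hull of $I$ and have the same distance, so they are points of $I$. As $\delta<\mu$, this pair did not move. So the motion is the identity, a contradiction.

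**All but $2n$ rounds are quiet.** Call a round $t\ge n$ *quiet* if it has no star and no union. Any other round $t\ge n$ reduces the number of sites, which proves the claim.

In a quiet round, $H$ has no edge. So all singles in a component at distance $4$ have the same color. One of them has a tree edge to a cluster and sees that cluster in its $13$-view. Hence all of them see two robots at distance at most $\sigma$ in their $13$-views. Thus nobody signals, and all $\alpha_i=1$.

**The swarm stays linked.** Initially, the centers for a tree edge are within $1+2n\sigma$. Over the whole execution, steps 1–4 shift the center of a robot's site by at most

- $n(n/T+2\xi)$ for script steps other than the last;
- $1+\xi$ for the last script step;
- $2n\delta+4n\sigma$ for signals and unions;
- $8$ for being in a star, which happens at most once and leaves the robot in a cluster.

The first three amounts sum to less than $1.1$. The drift lengthens no tree edge. This closes the induction.

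By Lemma 5.3, each run of quiet rounds has length at most $20n^2/(\varepsilon\theta^2)=O(n^{10}/\sigma)$. ∎

*Proof of Theorem 1.1(c).* By Lemmas 5.6 and 5.7, an admissible swarm that is not already a script configuration or a copy of $P$ becomes one cluster whose symmetricity divides $\operatorname{sym}(P)$. The start rule takes at most two rounds. In a script configuration, all clusters are scripted and there is no drift. So the swarm reaches $P$ after at most $T+1$ further rounds, and there no rule moves a robot.

By Lemmas 5.3 and 5.4, moves are shorter than $10$ and targets are distinct. Finally, $1/\sigma=n^{O(1)}/\mu$, and all rules use only the stated operations. Regular $n$-gons are covered by Appendix B. ∎

## 6 Conclusion & Discussion

For connected swarms and patterns in our synchronous model with $V>1$, limited visibility adds exactly one obstruction to symmetry: the swarm may look finished to every robot.

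**Is there an explicit protocol for every $V>1$?** Protocol 1 shows that there is no third obstruction, but its tags do not give an algorithm. Protocol 2 needs a larger range because packing stretches the connecting edges. We do not know an algebraic protocol for $V$ close to $1$.

**How many rounds are needed?** We have not optimized the polynomial in Theorem 1.1(c). From a near-gathering, $O(n)$ rounds suffice [9].

**What survives with inexact sensors?** Both protocols compare real numbers exactly. A version with measurement errors would need quantitative forms of both conditions.

## A Remaining Proofs for Section 1

*Proof of Theorem 1.1(a).* Let $m=\operatorname{sym}(I)$. As in [12], the adversary chooses the coordinate systems symmetrically. The swarm then remains a union of concentric regular $m$-gons, possibly collapsed to the center. As $P$ has $n$ distinct points, forming it requires $m\mid\operatorname{sym}(P)$.

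Suppose a protocol forms $P$ from an impostor $I$. At the end of an execution, each view of $P$ is observed in some orientation that causes no move. The adversary presents these snapshots to the robots of $I$ in every round. Then $I$ never changes. ∎

*Proof of Corollary 1.2.* (a) Let $r=\lfloor V\rfloor$. Let $P$ be an L-shape of unit-spaced points with arms of lengths $2r$ and $2r+2$. Let $I$ be the L-shape with two arms of length $2r+1$.

A robot of $I$ within distance $r$ of the corner has the same view as the corresponding point of $P$. A robot at distance $i>r$ sees only its own arm. Its view is that of the point at distance $i+1$ on the long arm of $P$. So $I$ is an impostor.

(b) We show that $P$ has no impostor. Suppose all robots of $I$ are content, and $I$ agrees with $gP$ on the viewing disc of a robot $x$. Let $x'\in gP$ be another point within distance $1$ of $x$. Then $x'\in I$, and $I$ agrees with some $g'P$ on the viewing disc of $x'$.

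A third point of $gP$ lies within $1$ of $x$ or $x'$. Since $V\ge2$, it lies in both discs. Lemma 3.2 gives $g'P=gP$. By connectivity, $gP\subseteq I$, and so $gP=I$. ∎

*Proof of Proposition 1.3.* Let $P$ consist of three points forming two unit edges at an angle of $150^\circ$. The configuration $I=\{0,1,2\}$ is admissible. Suppose a protocol forms $P$ from $I$. As above, the adversary keeps the two outer robots still until the middle robot moves.

From then on, it maintains the following invariant. At most one pair of robots is mutually visible, and the midpoint $M$ of such a pair is more than $3/2$ from the third robot $L$.

If there is no visible pair, all robots get the same orientation and move in parallel. Otherwise the pair gets opposite orientations and moves to $M\pm u$. Any move of $L$ is directed away from $M$.

At most one of $M\pm u$ can now see $L$. If $M+u$ does, then $|u|>1/2$, so the old pair is broken. The midpoint of the new pair has distance

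$$\big|2(L-M)+\tfrac32(M+u-L)\big|\ge2|L-M|-\tfrac32>\tfrac32$$

from $M-u$. So the swarm never becomes connected again. ∎

## B Deferred Proofs for Protocol 2

*Proof of Lemma 5.2.* The $4$-view of a convex hull vertex has no nontrivial rotation about that robot. Hence no $4$-view has one. So the motion $g$ between the $13$-views of robots $x$ and $y$ is the only motion between their $4$-views.

If $x'$ is within $4$ of $x$, then $g$ maps the $4$-view of $x'$ to that of $gx'$. By uniqueness, it also maps their $13$-views to each other. By induction, $g$ preserves the configuration. So the rotation group is transitive on the robots. ∎

*Proof of Lemma 5.3.* We have $|v_i|\le2n^2$, so sites move by less than $\sigma/2$ and remain sites.

Two preimages of one configuration have the same sites up to translation. Let $\Delta$ be the largest difference between corresponding centers. Each $e_{ij}$, $b_r(d_{ij})$ and $\alpha_i$ differs by at most $\Delta/\sigma$. So each $\lambda_{ijk}$ differs by at most $10\Delta/\sigma$, and each $v_i$ by at most $24n^2\Delta/\sigma$. Hence $\Delta\le24\varepsilon n^2\Delta/\sigma$, which forces $\Delta=0$.

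Let $d=d_{il}\le20$. If $\lambda_{ijk}>0$, then $\langle e_{ij}+e_{ik},e_{il}\rangle\ge\theta$. Therefore

$$\langle v_i,e_{il}\rangle\ge\theta\alpha_i\sum_{j,k}\lambda_{ijk}\ge\theta|v_i|/2.$$

Put $A=\varepsilon(\langle v_i,e_{il}\rangle+\langle v_l,e_{li}\rangle)\ge0$. Then $|\varepsilon(v_l-v_i)|^2\le4\varepsilon n^2\cdot2A/\theta\le dA$. The new squared distance is at most $d^2-dA$, so the distance drops by at least $A/2$.

For the last claim, take a hull vertex $i$ with angle at most $\pi-2\pi/n$. Let $j,k$ be the angularly extreme sites within distance $21$ of it. Every site $l$ within $21$ satisfies

$$\langle e_{ij}+e_{ik},e_{il}\rangle\ge2\sin^2(\pi/n)\ge8\theta.$$

So $\lambda_{ijk}\ge\theta$, and $A\ge\varepsilon\theta^2$ for any site $l$ within $20$ of $i$. ∎

**Regular polygons.** Let $P$ be a regular $n$-gon. Every symmetricity divides $n$, so Lemmas 5.5 and 5.6 are not needed. We keep the scripts for $m<n$ and make two changes.

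- If the start rule meets a regular $n$-gon, it scales it to side length $5\sigma$.
- Step 4 is replaced. A robot whose $63$-view is that of a regular $n$-gon with side length in $(4\sigma,1]$ moves radially towards the concentric circle with the circumradius of $P$. It moves by $\sigma$, or less if that suffices.

A regular $n$-gon with side length in $(4\sigma,1]$ has no proper group. It reaches $P$ within $n/\sigma$ rounds and stays. One with a smaller side length is one cluster after at most one round.

For other configurations, we check Lemmas 5.4 and 5.7. Within distance $50$ of a radially moving robot, all robots are singles of one color and are more than $4\sigma$ apart. So no packed center lies within $41$, as Lemma 5.4(d) requires. Outward moves decrease no distance on the polygon, and inward moves occur only for side lengths above $\mu$. So the sites remain separated.

Like signals, radial moves have length at most $\sigma$ and do not occur in quiet rounds. Finally, all calm robots now have congruent $13$-views. By Lemma 5.2, a connected swarm that is not a regular $n$-gon, one cluster or a script configuration therefore produces a packed cluster in round $0$. The rest of the proof of Lemma 5.7 is unchanged. This completes the proof of Theorem 1.1(c). ∎
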